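\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ct}{\widetilde{C}}
\DeclareMathOperator{\sign}{sign}

\title{A short convergence proof for stochastic gradient descent on streaming
linear and rectified linear systems with Massart corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jeong, Needell and Rebrova that
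$\ell_1$ stochastic gradient descent with exponentially decaying steps (SGD-exp)
converges nearly linearly for streaming linear and ReLU regression, at any
Massart corruption rate below $1/2$. We show that a capped exponential of the
rescaled squared error grows by at most one per step in expectation, and then
apply Markov's inequality. The proof uses no stopping time, drift theorem or
martingale concentration inequality. It gives the same rate on the whole
original range of parameters, with a smaller failure probability. We also
correct a misplaced constant in the original statement.
\end{abstract}

\section{Introduction}
In streaming robust regression, one estimates a vector $\xb\in\R^d$ from
measurements that are seen only once, and some of which are arbitrarily wrong.
Stochastic gradient descent (SGD) on the $\ell_1$ loss suits this task. It
stores no data, and it sees a response only through the sign of the residual,
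so the size of an outlier does not matter.

\subsection{Robust linear and ReLU regression under Massart noise}
We consider responses $y_k=f(\inner{\xb,\ab_k})+\epsilon_k$, where $f$ is the
identity or the ReLU. Under \emph{Massart noise}, each response is handed with
probability $p$ to an adversary, who may change it at will. Under the weaker
\emph{oblivious} noise, the added error is independent of the data. Jeong,
Needell and Rebrova \cite{JNR} introduced SGD-exp, which is $\ell_1$-SGD with
step sizes $G\lambda^{-k}$, and proved the following result, stated here
informally.

\begin{thm}[\cite{JNR}]
Let the $\ab_k$ be Gaussian-like unit vectors, and let the noise be Massart
with $p<1/2$. For suitable $\lambda>1$ and $G>0$, the $T$-th iterate of SGD-exp
satisfies, with high probability,
\[
\|\xb-\xb_T\|\lesssim G\sqrt d\,\log T\,\exp\Big(-\frac{cT}{d\log^2T}\Big).
\]
\end{thm}

\subsection{Contribution summary}
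We give a simpler proof of the precise forms of this result,
Theorems~\ref{thm:linear} and~\ref{thm:relu}. The original proof develops a
variant of Hajek's hitting-time bound \cite{Hajek} (Theorem~5 and Corollary~6
of \cite{JNR}). It then verifies, for each model, one exponential moment
condition on an annulus and another on the ball inside it (Lemmas~7, 8, 10
and~11 there). We replace these six statements by the single inequality
\[
\E[\Phi_{k+1}\mid\mathcal F_k]\le\Phi_k+1
\]
for an explicit potential $\Phi_k$. Three observations make this possible.
\begin{enumerate}
\item The failure probability contains a factor $T$ in any case. So the
potential need not contract, and may grow by a constant at each step.
\item If the potential is capped, it cannot increase where the error is too
large. So the process need not be stopped.
\item The second moment of the random term is at most a multiple of the squared
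error. So the drift absorbs it on the whole ball, and small errors need no
separate estimate.
\end{enumerate}
Since the second moment is computed from isotropy, the exponent in the failure
probability also improves by a factor of $\sqrt d$.

\subsection{Related works}
We know of no earlier proof of these theorems other than the one in \cite{JNR}.
We keep two of its ideas: rescaling the error by the step size, and the sign
comparisons behind Lemmas~\ref{lem:linear} and~\ref{lem:relu}, which we prove
in full.

The other ingredients are classical, and we claim only their combination for
this problem. Exponential potentials underlie \cite{Hajek}. Finite-horizon
bounds from a potential with bounded expected growth go back to Kushner
\cite{Kushner}, and Steinhardt and Tedrake \cite{ST} use them with exponential
barrier functions. Capping is a familiar substitute for stopping. Harvey, Liaw,
Plan and Randhawa \cite{HLPR} absorb an error-dependent variance into the drift
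in their analysis of strongly convex SGD.

For other streaming methods, see Pesme and Flammarion \cite{PF}, who obtain a
polynomial rate under oblivious noise, and Battaglia et al.\ \cite{BCCMNW}, who
prove linear convergence of quantile Kaczmarz with batches of size $O(\log T)$
for Massart rates up to about $7\%$.

\subsection{SGD with geometrically decaying steps}
Geometric step sizes for the deterministic subgradient method were studied by
Shor and by Goffin \cite{Goffin}. Davis, Drusvyatskiy and Charisopoulos
\cite{DDC} prove linear convergence of restarted stochastic methods on sharp
functions, and Law, Walton and Yang \cite{LWY} obtain related results by
extending Hajek's method. Shen, Xia and Zhou \cite{SXZ} prove linear
convergence in the first phase of online quantile regression with Gaussian
covariates, with failure probability exponentially small in $d$. We use none of
these results.

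\subsection{Organization}
Section~\ref{sec:results} states the models and theorems.
Section~\ref{sec:drift} proves the potential inequality, which
Sections~\ref{sec:linear} and~\ref{sec:relu} apply to the two models. No proof
depends on a remark.

\section{Main results}\label{sec:results}
Norms are Euclidean and $\xb\in\R^d$ is fixed. We write $\mathcal F_k$ for the
$\sigma$-algebra generated by $(\ab_j,\epsilon_j)_{0\le j<k}$, and $\E_k$ for
expectation given $\mathcal F_k$. The assumptions are those of \cite{JNR}.

\subsection{Model 1: linear measurements}
The responses are $y_k=\inner{\xb,\ab_k}+\epsilon_k$ for $k=0,1,\dots$, under
two assumptions.

\begin{assumption}[Massart noise]\label{a:noise}
We have $\epsilon_k=\xi_k\nu_k$, where $\nu_k$ is an arbitrary random variable,
and $\xi_k$ is a Bernoulli variable of mean $p<1/2$ that is independent of
$(\mathcal F_k,\ab_k)$.
\end{assumption}

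\begin{assumption}[Measurements]\label{a:meas}
Each $\ab_k$ is independent of $\mathcal F_k$ and has the law of a mean-zero
unit vector $\ab$. There is $\Ct>0$ such that, for all $\ub\in\R^d$,
\[
\E\inner{\ub,\ab}^2=\frac{\|\ub\|^2}{d},\qquad
\E|\inner{\ub,\ab}|\ge\Ct\,\frac{\|\ub\|}{\sqrt d}.
\]
\end{assumption}
By the Cauchy--Schwarz inequality, $\Ct\le1$.

\subsection{Model 2: ReLU measurements}
The responses are $y_k=\sigma(\inner{\xb,\ab_k})+\epsilon_k$, where
$\sigma(s)=\max\{s,0\}$. In addition to Assumptions~\ref{a:noise}
and~\ref{a:meas}, we impose a condition that every symmetric law satisfies.

\begin{assumption}\label{a:relu}
For all $\ub,\wb\in\R^d$, we have
$\PP(\inner{\wb,\ab}\ge0)=\PP(\inner{\wb,\ab}\le0)$ and
\[
\E\big[|\inner{\ub,\ab}|\one_{\{\inner{\wb,\ab}\ge0\}}\big]
=\E\big[|\inner{\ub,\ab}|\one_{\{\inner{\wb,\ab}\le0\}}\big].
\]
\end{assumption}

\subsection{The SGD-exp method and the main theorems}
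SGD-exp starts at $\xb_0=0$ and iterates
\begin{equation}\label{eq:sgd}
\xb_{k+1}=\xb_k+G\lambda^{-k}\gb_k,\qquad
\gb_k=\begin{cases}
\sign(y_k-\inner{\xb_k,\ab_k})\,\ab_k&\text{in Model 1},\\[2pt]
\sign\big(y_k-\sigma(\inner{\xb_k,\ab_k})\big)
\one_{\{\inner{\xb_k,\ab_k}\ge0\}}\,\ab_k&\text{in Model 2}.
\end{cases}
\end{equation}
We take $\sign(0)=-1$. This plays no role in Model~1. In Model~2 it is the
convention implicit in \cite{JNR}; see Remark~\ref{rem:ties}. Given an integer
$T\ge2$ and $R>0$, let the parameters $h$, $\lambda$ and $G>0$ satisfy
\begin{equation}\label{eq:param}
h=\frac{\Ct(1-2p)}{\sqrt{Rd}\,\log T},\qquad
\lambda=\sqrt{1+h^2},\qquad
\frac{\|\xb\|^2}{G^2}<\frac1{2h^2}.
\end{equation}

\begin{thm}\label{thm:linear}
In Model~1, assume \eqref{eq:param} with $R>225$. Then, with probability at
least $1-2T^{1-\sqrt{Rd}/9}$,
\begin{equation}\label{eq:bound}
\|\xb-\xb_T\|\le\frac Gh\,\lambda^{-T}
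\le G\,\frac{\sqrt{Rd}\,\log T}{\Ct(1-2p)}
\exp\Big\{-T\,\frac{\Ct^2(1-2p)^2}{3Rd\log^2T}\Big\}.
\end{equation}
\end{thm}

\begin{thm}\label{thm:relu}
In Model~2, assume \eqref{eq:param} with $R>400$. Then \eqref{eq:bound} holds
with probability at least $1-2T^{1-\sqrt{Rd}/18}$.
\end{thm}

\begin{rem}[Comparison with the original theorems]
Theorems~3 and~4 of \cite{JNR} have the same hypotheses, together with a lower
bound on $d$. Their failure probabilities are
\[
\frac{70d}{\Ct^2(1-2p)^2}\,T^{1-\sqrt R/15}
\qquad\text{and}\qquad
\frac{120d}{\Ct^2(1-2p)^2}\,T^{1-\sqrt R/20},
\]
which always exceed ours. The error bound derived in their proof is
$\sqrt{3/2}\,(G/h)\lambda^{-T}$, which also exceeds ours.
\end{rem}

\begin{rem}[On the position of $\Ct$]
When $h$ is substituted at the end of the proof in \cite{JNR}, the constant
$\Ct$ is placed in the numerator of the prefactor instead of the denominator.
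The bound printed there is thus $2\Ct^2(G/h)e^{-Th^2/3}$, where the argument
gives $2(G/h)e^{-Th^2/3}$.

By \eqref{eq:rate} below, our theorems imply even the printed bound whenever
$2\Ct^2\ge e^{-Th^2/8}$. For any fixed $\Ct,R,d,p$, this holds for all large
$T$. It holds for every $T$ if $\Ct\ge1/\sqrt2$, as for normalized Gaussian
vectors, where $\Ct=\sqrt{2/\pi}$.

Without some such condition the printed bound is false. Let $\ab$ be uniform on
the signed coordinate vectors of $\R^4$, so that the best constant is
$\Ct=1/2$. Take $p=0$, $T=2$, $G=1$ and $\|\xb\|=0.7/h$. For large $R$ we have
$\|\xb-\xb_2\|\ge0.7/h-2>0.5/h$ surely. The printed bound is below $0.5/h$, yet
its stated probability tends to $1$ as $R\to\infty$.
\end{rem}

\section{Drift analysis with a capped potential}\label{sec:drift}
Both theorems rest on the following estimate.

\begin{thm}\label{thm:drift}
Let $0<\kappa\le1$, $0<h\le\kappa/(4\sqrt d)$ and $\lambda=\sqrt{1+h^2}$. Let
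\[
\vb_{k+1}=\lambda(\vb_k-h\gb_k),
\]
where $\vb_0$ is deterministic with $\|\vb_0\|^2\le1/2$, and $\gb_k$ is
$\mathcal F_{k+1}$-measurable with $\|\gb_k\|\le1$. Suppose that
$X_k=\inner{\vb_k,\gb_k}$ satisfies, for every $k$,
\begin{equation}\label{eq:moments}
\E_kX_k\ge\frac{\kappa\|\vb_k\|}{\sqrt d},\qquad
\E_kX_k^2\le\frac{\|\vb_k\|^2}{d}.
\end{equation}
Then $\PP(\|\vb_T\|\ge1)\le(T+1)\,e^{-\kappa/(9h)}$ for every $T$.
\end{thm}

\begin{proof}
Put $\theta=\kappa/(4\lambda^2h)$ and $\gamma=\kappa^2/(4\sqrt d)$. Since
$h\le1/4$ and $\lambda^2\le17/16$, we have $\gamma\le\kappa/4\le\theta$ and
$\theta/2\ge\kappa/(9h)$. Define
\[
Z_k=\|\vb_k\|^2-\tfrac12,\qquad
\Phi_k=\exp\big(\theta\min\{Z_k,\tfrac12\}\big).
\]
We claim that
\begin{equation}\label{eq:key}
\E_k\Phi_{k+1}\le\Phi_k+1.
\end{equation}
If $\|\vb_k\|\ge1$, this holds because $\Phi_k$ already has the largest
possible value, $e^{\theta/2}$. So let $\|\vb_k\|<1$. Expanding the square and
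using $\kappa h\le\gamma$ gives
\begin{equation}\label{eq:step}
\theta(Z_{k+1}-Z_k)
=\theta\big(h^2\|\vb_k\|^2+\lambda^2h^2\|\gb_k\|^2-2\lambda^2hX_k\big)
\le\frac\kappa2(h-X_k)\le\frac\gamma2-\frac\kappa2X_k.
\end{equation}
Here $|X_k|\le1$, and $e^{-t}\le1-t+t^2$ for $|t|\le1$. Hence, by
\eqref{eq:moments},
\[
\E_ke^{-\kappa X_k/2}
\le1-2\gamma\|\vb_k\|+\frac{\gamma}{\sqrt d}\|\vb_k\|^2
\le1-\gamma\|\vb_k\|^2\le e^{-\gamma Z_k-\gamma/2}.
\]
Together with \eqref{eq:step} and $0\le\theta-\gamma\le\theta$, this yields
\[
\E_k\Phi_{k+1}\le\E_ke^{\theta Z_{k+1}}\le e^{(\theta-\gamma)Z_k}
\le\max\{e^{\theta Z_k},1\}\le\Phi_k+1,
\]
which proves \eqref{eq:key}. Since $\Phi_0\le1$, we get $\E\Phi_T\le T+1$. On
the event $\|\vb_T\|\ge1$ we have $\Phi_T=e^{\theta/2}$, so Markov's inequality
completes the proof.
\end{proof}

\section{Convergence analysis for the linear problem}\label{sec:linear}

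\subsection{Initial reductions}\label{sec:reductions}
In either model, set
\[
\vb_k=\frac{h\lambda^k}{G}\,(\xb-\xb_k),\qquad X_k=\inner{\vb_k,\gb_k}.
\]
Then $\vb_{k+1}=\lambda(\vb_k-h\gb_k)$ by \eqref{eq:sgd}, and
$\|\vb_0\|^2<1/2$ by \eqref{eq:param}. Since $\gb_k\in\{0,\pm\ab_k\}$, we have
$\|\gb_k\|\le1$ and $\E_kX_k^2\le\E_k\inner{\vb_k,\ab_k}^2=\|\vb_k\|^2/d$.

The first inequality of \eqref{eq:bound} says that $\|\vb_T\|\le1$. The second
holds whenever $h\le1/4$, because then
$\log(1+h^2)\ge h^2/(1+h^2)\ge16h^2/17$, and so
\begin{equation}\label{eq:rate}
\lambda^{-T}\le e^{-8Th^2/17}\le e^{-Th^2/3}\,e^{-Th^2/8}.
\end{equation}
It remains to bound $\E_kX_k$ from below and to check that
$h\le\kappa/(4\sqrt d)$.

\subsection{Drift estimate and proof of Theorem~\ref{thm:linear}}

\begin{lem}\label{lem:linear}
In Model~1, $\E_kX_k\ge\Ct(1-2p)\|\vb_k\|/\sqrt d$.
\end{lem}

\begin{proof}
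If $\xi_k=0$, the residual $y_k-\inner{\xb_k,\ab_k}$ is a positive multiple of
$\inner{\vb_k,\ab_k}$, so $X_k=|\inner{\vb_k,\ab_k}|$. In all cases
$X_k\ge-|\inner{\vb_k,\ab_k}|$. Therefore
\begin{equation}\label{eq:sign}
X_k\ge(1-2\xi_k)\,|\inner{\vb_k,\ab_k}|.
\end{equation}
Take $\E_k$ and use Assumptions~\ref{a:noise} and~\ref{a:meas}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Take $\kappa=\Ct(1-2p)$. Then
$\kappa/h=\sqrt{Rd}\log T>15\sqrt d\log2>4\sqrt d$. By Lemma~\ref{lem:linear}
and Theorem~\ref{thm:drift}, the bound \eqref{eq:bound} fails with probability
at most $(T+1)T^{-\sqrt{Rd}/9}\le2T^{1-\sqrt{Rd}/9}$.
\end{proof}

\section{Convergence analysis for streaming ReLU}\label{sec:relu}

\subsection{Drift estimate and proof of Theorem~\ref{thm:relu}}
We keep the notation of Section~\ref{sec:reductions}. The activation costs a
factor of two in the drift.

\begin{lem}\label{lem:relu}
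In Model~2, $\E_kX_k\ge\frac12\Ct(1-2p)\|\vb_k\|/\sqrt d$.
\end{lem}

\begin{proof}
For $t\ge0$, we have $\sigma(s)>t$ if and only if $s>t$, so
$\sign(\sigma(s)-\sigma(t))=\sign(s-t)$. Thus, when
$\inner{\xb_k,\ab_k}\ge0$, an uncorrupted step is the same as in Model~1.
Otherwise $\gb_k=0$. As in \eqref{eq:sign}, it follows that
\begin{equation}\label{eq:sign-relu}
X_k\ge(1-2\xi_k)\,|\inner{\vb_k,\ab_k}|\,\one_{\{\inner{\xb_k,\ab_k}\ge0\}}.
\end{equation}
The two equal expectations in Assumption~\ref{a:relu} add up to at least
$\E|\inner{\ub,\ab}|$, so each is at least $\frac12\Ct\|\ub\|/\sqrt d$. Take
$\E_k$ in \eqref{eq:sign-relu} and apply this with $\ub=\vb_k$ and $\wb=\xb_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Take $\kappa=\frac12\Ct(1-2p)$. Then
$\kappa/h=\frac12\sqrt{Rd}\log T>10\sqrt d\log2>4\sqrt d$. By
Lemma~\ref{lem:relu} and Theorem~\ref{thm:drift}, the bound \eqref{eq:bound}
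fails with probability at most
$(T+1)T^{-\sqrt{Rd}/18}\le2T^{1-\sqrt{Rd}/18}$.
\end{proof}

\subsection{Further remarks}

\begin{rem}[Symmetric oblivious corruption]
The extension to all $p<1$ given in \cite{JNR} also follows. Let $\nu_k$ be
independent of $(\mathcal F_k,\ab_k,\xi_k)$, with $\PP(\nu_k>0)=\PP(\nu_k<0)$.
To change the sign in \eqref{eq:sgd}, the noise must be negative if the clean
residual is positive, and positive otherwise. Given $(\mathcal F_k,\ab_k)$, a
change therefore has probability at most $p/2$. Use its indicator in place of
$\xi_k$ in \eqref{eq:sign} and \eqref{eq:sign-relu}. Both theorems then hold
with $1-p$ in place of $1-2p$.
\end{rem}

\begin{rem}[On the choice of $\lambda$]
The value of $h$ in \eqref{eq:param} is not essential. For any
$0<h\le\kappa/(4\sqrt d)$ and $G>\sqrt2\,h\|\xb\|$, the proofs give
$\|\xb-\xb_T\|\le(G/h)e^{-Th^2/3}$ with probability at least
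$1-(T+1)e^{-\kappa/(9h)}$. For failure probability $\delta\in(0,1)$, one may
take
\[
h=\frac{\kappa}{\max\{4\sqrt d,\ 9\log((T+1)/\delta)\}}.
\]
Up to constants, this replaces the product $d\log^2T$ in the exponent of
\eqref{eq:bound} by the sum $d+\log^2(T/\delta)$.
\end{rem}

\begin{rem}[On the value of $\sign(0)$]\label{rem:ties}
This value is not specified in \cite{JNR}. The proof of Lemma~9 there uses
$\sign(\sigma(s)-t)=\sign(s-t)$ for all $t\ge0$, and the case $s<t=0$ forces
$\sign(0)=-1$. For general laws of $\ab$, we claim Theorem~\ref{thm:relu} only
with this convention.

Suppose, however, that $d\ge2$ and $\PP(\inner{\wb,\ab}=0)=0$ for all
$\wb\ne0$, as for normalized Gaussian vectors. Then $\sign(0)=0$ works too.
Indeed, Lemma~\ref{lem:relu}, and with it \eqref{eq:key}, can now fail only
when $\xb_k=0\ne\xb$. For $\xb\ne0$, the iterate leaves $0$ with probability at
least $(1-p)/2\ge1/4$ per step, and almost surely never returns. So
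$\PP(\xb_k=0)\le(3/4)^k$. On this event $X_0=\dots=X_{k-1}=0$, and
\eqref{eq:step} and the cap give $\Phi_{k+1}\le e^{(k+1)/8+1/2}$. Hence
\[
\E\Phi_T\le T+1+\sum_{k\ge0}(3/4)^ke^{(k+5)/8}\le T+14\le8T.
\]
The failure probability is then at most $8T^{1-\sqrt{Rd}/18}$, still smaller
than in \cite{JNR}.
\end{rem}

\section{Conclusion}
The convergence of SGD-exp under Massart noise follows from the two moment
bounds \eqref{eq:moments} and the one-step inequality \eqref{eq:key}. The
activation and the corruption model affect only the constant $\kappa$. The same
proof therefore applies to any other bounded update direction that satisfies
\eqref{eq:moments}.

\end{document}
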